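# Run-Length Conv-Basis: Attention Inference and Gradient Computation in Time Almost Linear in the Number of Diagonal Runs

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention logits of large language models often change little along diagonals. The Conv-Basis algorithm exploits this when all diagonals change at the same few columns. We show that no such alignment is needed. Let $N_\Delta$ be the least number of pieces into which the diagonals of the causal $n\times n$ logit matrix can be cut so that the logits vary by at most $\Delta$ on each piece. For head dimension $d=O(\log n)$ and any $\Delta=o(\log n)$, we compute attention with error $1/\mathrm{poly}(n)$ in time $N_\Delta\cdot n^{o(1)}$. The algorithm is deterministic, is not told the pieces, and produces each output before reading the next token. The bound holds in bit complexity at any temperature, and extends to gradients. Under the Strong Exponential Time Hypothesis, both the linear dependence on $N_\Delta$ and the range of $\Delta$ are optimal. The same bound for arbitrary matrices would imply that the matrix multiplication exponent is 2. It is attainable for attention because, as we prove, low rank forces the changes along diagonals to cluster at every scale.

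## 1 Introduction

Large language models (LLMs) are built from the transformer [VSP+17]. Given queries, keys and values $Q,K,V\in\mathbb R^{n\times d}$, an attention head applies a row-wise softmax to the logits $H=QK^\top$ and multiplies by $V$. Direct evaluation takes time quadratic in the context length $n$.

The worst case is well understood for $d=\Theta(\log n)$. Almost linear time is possible when all logits are $o(\log n)$ [AS23]. Beyond that range, the Strong Exponential Time Hypothesis (SETH) rules out truly subquadratic algorithms [AS23], even coarse ones [HAP+26]. An algorithm for large logits must therefore use the structure of its input.

One commonly observed structure is $H_{i,j}\approx H_{i-1,j-1}$. Liang, Liu, Shi, Song, Xu and Yin [LLS+24] turned it into the Conv-Basis algorithm. They assume that $H$ is entrywise $\epsilon$-close to a non-degenerate matrix made of $k$ Toeplitz column strips, and obtain error $O(\epsilon)$ with $O(knd\log n)$ arithmetic operations. This assumption is fragile. A single unusual query can force $k=\Omega(n)$, and noise of constant size in the logits makes the error bound vacuous. We ask:

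*Can attention be computed, to high accuracy, in time proportional to the number of significant changes along its diagonals, wherever they occur?*

We show that it can. Let $N_\Delta$ be the least number of contiguous *runs* into which the diagonals can be cut so that the logits vary by at most $\Delta$ on each run.

**Theorem 1.1** (Main result, informal version of Theorems 4.5, 5.1 and 6.2). *Let $d=O(\log n)$ and $\Delta=o(\log n)$. For every $Q,K$, causal attention can be computed deterministically, token by token, with error $1/\mathrm{poly}(n)$ in total time $N_\Delta\cdot n^{o(1)}$. For polynomially bounded entries, all gradients can be computed in the same time. Under SETH, the dependence on $N_\Delta$ cannot be improved polynomially, and the condition on $\Delta$ cannot be relaxed.*

The number of runs alone does not explain such a bound. For an $m\times m$ matrix $C$, the matrix $C\otimes I_m$ has $O(m^2)$ constant diagonal runs, and applying it to a vector multiplies two $m\times m$ matrices. So an $N^{1+o(1)}$ algorithm for all matrices with $N$ runs would give $\omega=2$.

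Our proof uses the low rank of the logits. If the typical value of one diagonal changes substantially between two stretches of length $L$, then at least $L/n^{o(1)}$ runs must begin nearby. Those runs pay for a Fast Fourier Transform (FFT) on the surrounding $L\times L$ block.

**Contributions.**

- We prove that low-rank logits with $N_\Delta$ runs are approximated by nested convolution blocks of total side length $N_\Delta n^{o(1)}$, and we find these blocks online (Theorem 4.4).
- We evaluate attention from these blocks with $n^{o(1)}$-bit numbers, however far apart the logits are (Theorem 4.5).
- We compute the gradients with respect to $Q$, $K$ and $V$ in the same time (Theorem 5.1).
- We prove matching lower bounds in the number of runs, and in the trade-off between $\Delta$ and $d$ (Theorem 6.2).

**Comparison with previous works.** (1) The bounded logits of [AS23] are the case $N_\Delta=n$.

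(2) The inputs of [LLS+24] satisfy $N_{2\epsilon}\le(k+1)n$, and $N_\Delta$ can be smaller than $kn$ by a factor $\Omega(n)$. We need no non-degeneracy, and the noise level does not enter our error. Their algorithm has a smaller overhead and allows every $d$. Ours allows $d=n^{o(1)}$ when $\Delta=n^{-\Omega(1)}$.

(3) Sparse corrections [CDW+21, HJK+24] pay for each large entry. Here an outlier costs at most two runs, and a whole diagonal segment of similar outliers costs the same.

(4) The any-temperature algorithms of [GHS+25, HC26] apply to all inputs, but need constant dimension.

## 2 Related Work

**Diagonal structure in attention.** "Slash" patterns are used in practice to speed up long-context inference [JLZ+24]. They have been traced to rotary position embeddings acting on nearly constant or slowly varying queries and keys [CZH+26, YWL+26].

**Fast attention computation.** For bounded inputs, almost linear time is achieved by the polynomial method [AS23, AS24] and by coresets [SM26]. The entrywise product of a Toeplitz matrix and a low-rank matrix can be applied by FFT [CLC+22, LLS+24]. Alman and Song [AS25] combine this fact with the polynomial method, for bounded generalized rotary logits that need not have low rank. Our expansion (3) in Appendix B.4 follows their idea.

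**Structured matrices and tools.** Classical fast algorithms assume that the displacement $H_{i,j}-H_{i-1,j-1}$ has low rank [KKM79], a property that entrywise exponentiation destroys. Limits of linear algebra on compressed inputs are studied in [ABBK20]. We use several known tools:

- barycentric spanners [AK04] and entrywise powers of low-rank matrices [Alo09, Bar14];
- high powers to detect large inner products [Val15];
- multiscale medians [DY00];
- online convolution [FS74], which has also been applied to sequence models [OPIK24].

## 3 Preliminary

Section 3.1 defines the problem, and Section 3.2 introduces diagonal runs.

**Notations.** Indices start at 0, and $\log$ is the natural logarithm. We write $\circ$ for the entrywise product and $\|\cdot\|_\infty$ for the largest absolute entry. The rows of $Q,K$ are $q_i,k_i$, and $q_i=k_i=0$ for $i<0$. Input entries are multiples of $2^{-w}$ of magnitude at most $2^w$. Time is measured on a word RAM with $O(\log n)$-bit words, and $n$ is assumed sufficiently large.

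### 3.1 Basic Definitions about Attention and conv

**Definition 3.1** (Causal attention). Let $H=QK^\top$. Put $A_{i,j}=\exp(H_{i,j})$ for $j\le i$, and $A_{i,j}=0$ otherwise. With $D=\mathrm{diag}(A\mathbf 1_n)$, the attention output is $Y=D^{-1}AV$. An algorithm is *online* if it outputs row $i$ before reading later rows of $Q,K,V$.

**Definition 3.2** ($k$-conv matrix, after [LLS+24]). A $k$-conv matrix is a sum of $k$ matrices, each of which is lower triangular Toeplitz on a bottom-right square and zero elsewhere.

### 3.2 Diagonal Runs: Definitions and Properties

For a row $i<n$ and a *lag* $s\ge0$, write $h_i(s)=\langle q_i,k_{i-s}\rangle$. This equals $H_{i,i-s}$ if $s\le i$, and zero otherwise.

**Definition 3.3** (Runs and breaks). For each lag $s<n$, partition the rows $s,\dots,n-1$ into as few intervals as possible so that any two values of $h_\cdot(s)$ on an interval differ by at most $\Delta$. These intervals are the *runs*, and $N_\Delta\ge n$ is their total number. We fix one such partition for the analysis, and call $(i,s)$ a *break* if a run of lag $s$ begins at row $i$.

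Since $(s,s)$ is always a break, the following holds also for rows before $s$.

**Fact 3.4.** *If $i'<i$ and $|h_i(s)-h_{i'}(s)|>\Delta$, then lag $s$ has a break in the rows $(i',i]$.*

The next claim is proved in Appendix B.1.

**Claim 3.5.** *(a) If the lower triangle of $H$ is within $\Delta/2$ of a $k$-conv matrix at all but $m$ entries, then $N_\Delta\le(k+1)n+2m$.*

*(b) For every $H$ and $\Delta>0$,*
$$N_\Delta\le n+\sum_{i\ge j\ge1}\min\{1,|H_{i,j}-H_{i-1,j-1}|/\Delta\}.$$

## 4 conv Approximation during Inference

Section 4.1 introduces nested bases and states the structure theorem. Section 4.2 describes the algorithms, and Section 4.3 states the main result.

### 4.1 Key Concepts

**Assumption 4.1** (Parameter range). Let $c\ge1$ be a constant and let $\lambda=\lambda(n)\le n$ tend to infinity. We assume
$$\Delta=(\log n)/\lambda,\qquad d\le\lambda^{o(1)}\log n,\qquad w=n^{o(1)}.$$
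These parameters are given to the algorithm.

This covers $d=O(\log n)$ with $\Delta=o(\log n)$, and also $d=n^{o(1)}$ with $\Delta=n^{-\Omega(1)}$. Smaller tolerances are covered because $N_\Delta$ is non-increasing in $\Delta$. Entries may be as large as $2^{n^{o(1)}}$, which is what we mean by any temperature.

Put $\ell=\lceil\log\log\lambda\rceil$ and $\beta=\lceil n^{1/\ell}\rceil$. We may assume that $n=\beta^\ell$ and that all logits are nonnegative (Appendix B.1). Let $p$ be the least even integer that is at least $(2c+4)\log n/\log\lambda$. Let $\tau$ be a power of two in $[\lambda^{1/4}\Delta,2\lambda^{1/4}\Delta]$, and set
$$\rho=\binom{2d+p}{p},\qquad \Lambda=7\ell^2\tau .$$

**Definition 4.2** (Cells). For $0\le l\le\ell$, a *level-$l$ interval* is a set $[a\beta^l,(a+1)\beta^l)\subseteq[0,n)$ with $a$ an integer. If $I$ has level $l<\ell$, then $I^+$ is the level-$(l+1)$ interval containing it. A *level-$l$ cell* is a product $I\times\Sigma$ of a row interval and a lag interval, both of level $l$. Its *weight* is $\beta^l$. The *root* is the cell $[0,n)^2$.

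Any two cells are nested or disjoint.

**Definition 4.3** (Nested conv basis). A nested conv basis is a set of cells that includes the root, with a *kernel* $g:\Sigma\to\mathbb R$ for each of its cells $I\times\Sigma$. It represents the array $G_i(s)=g(s)$, where $g$ is the kernel of its smallest cell containing $(i,s)$. Its weight is the total weight of its cells.

**Theorem 4.4** (Few runs force a light basis). *Under Assumption 4.1, Algorithm 2 finds a nested conv basis of weight at most $50\rho\beta\ell N_\Delta=N_\Delta n^{o(1)}$ such that $|G_i(s)-h_i(s)|\le\Lambda=o(\log n)$ for all $i,s\in[0,n)$. Each cell is announced, with its kernel, at its first row. The total time is $N_\Delta n^{o(1)}$.*

The proof is in Appendix B.2.

### 4.2 Algorithms and Their Properties

For $i>0$, let $\pi(i)$ be $i$ with its lowest nonzero base-$\beta$ digit set to zero, and let $\pi(0)=-1$. The algorithm maintains an approximation $\tilde h_i$ of $h_i$, with $\tilde h_i=0$ for $i<0$. For an interval $I$ with first row $i$, define
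$$\mathrm{win}(I)=(i-|I|,\,i],\qquad m_I(s)=\text{the lower median of }\big(\tilde h_x(s)\big)_{x\in\mathrm{win}(I)} .$$

**Algorithm 1** (Forward, step $i$).

1. Read token $i$ and run Algorithm 2.
2. For each new basis cell, start convolutions on that cell with the smaller basis cells removed (Lemma B.7).
3. Combine the row-$i$ results by the Taylor expansion (3), normalize, and output $\tilde Y_i$.

**Algorithm 2** (Recover, step $i$).

1. Find $U_i=\{s:|h_i(s)-h_{\pi(i)}(s)|>\tau\}$.
2. Set $\tilde h_i(s)=h_i(s)$ for $s\in U_i$, and $\tilde h_i(s)=\tilde h_{\pi(i)}(s)$ otherwise.
3. If $i=0$, add the root, with kernel $m_{[0,n)}=0$.
4. Add, with kernel $m_I|_\Sigma$, every cell $I\times\Sigma$ of level below $\ell$ such that $I$ begins at $i$ and
$$|m_I(s)-m_{I^+}(s)|>(2\ell+3)\tau\quad\text{for some }s\in\Sigma .$$

Appendix B.2 implements these steps without scanning whole rows.

### 4.3 Main Theoretical Result

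**Theorem 4.5** (Main result for inference). *Under Assumption 4.1, for all $Q,K,V$ with $\|V\|_\infty\le1$, the deterministic online Algorithm 1 outputs $\tilde Y$ with*
$$\|Y-\tilde Y\|_\infty\le n^{-c}$$
*in total time $N_\Delta\cdot n^{o(1)}$.*

*Proof sketch.* The full proof is in Appendix B.4. We write $e^h=e^Ge^{h-G}$ and replace the second factor by its Taylor polynomial of degree $p$. This reduces attention to $n^{o(1)}$ convolutions on each basis cell, with the smaller cells removed. Subtracting those cells directly could cancel enormous numbers. Lemma B.7 isolates the lags where this can happen and treats them recursively. ∎

Claim 3.5 gives two consequences. The second makes no structural assumption.

**Corollary 4.6.** *Let $d=O(\log n)$, $w=n^{o(1)}$ and $\|V\|_\infty\le1$. Error $n^{-c}$ is achieved online:*

- *in time $(kn+m)\,n^{o(1)}$, if all but $m$ causal logits are within a given $o(\log n)$ bound of an unknown $k$-conv matrix;*
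- *in time $\big(n+\sum_{i\ge j\ge1}\min\{1,|H_{i,j}-H_{i-1,j-1}|\}\big)\,n^{o(1)}$, on every input.*

## 5 conv Approximation for Training

Backpropagation receives the gradient $E\in\mathbb R^{n\times d}$ of the loss with respect to $Y$, and must differentiate $\langle E,Y\rangle$ with $E$ held fixed.

**Theorem 5.1** (Main result for training). *Under Assumption 4.1, suppose that the entries of $Q,K,V,E$ are at most $\mathrm{poly}(n)$ in magnitude. The gradients of $\langle E,Y\rangle$ with respect to $Q$, $K$ and $V$ can be computed deterministically, with entrywise error $n^{-c}$, in time $N_\Delta n^{o(1)}$.*

The proof is in Appendix C. The weight gradient studied in [AS24, LLS+24] follows by the chain rule.

## 6 Lower Bounds

We use the Orthogonal Vectors Hypothesis, which follows from SETH [Wil05].

**Hypothesis 6.1.** For every $\delta>0$ there is $c_0$ such that no $O(n^{2-\delta})$ time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{c_0\log n}$ contain an orthogonal pair, one vector from each set.

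**Theorem 6.2** (Optimality). *Assume Hypothesis 6.1, and fix $\kappa\in(0,1]$ and $\delta>0$. There is a constant $C$ such that the following hold, even for offline algorithms and $w=O(\log n)$.*

*(a) No $O(n^{1+\kappa-\delta})$ time algorithm has error at most $1/3$ on all inputs with $d\le C\log n$ and $N_0\le2n^{1+\kappa}$.*

*(b) Let $2\le\lambda(n)\le n^{o(1)}$ be efficiently computable, and let $\Delta=(\log n)/\lambda$. No $O(n^{2-\delta})$ time algorithm has error at most $n^{-C}$ on all inputs with $d\le\lambda^C\log n$ and $N_\Delta=n$.*

Part (a) shows that linear dependence on the number of runs is necessary throughout its range. Part (b) with constant $\lambda$ excludes $\Delta=\alpha\log n$ for every fixed $\alpha>0$. With growing $\lambda$, it shows that $\lambda^{o(1)}$ in Assumption 4.1 cannot be replaced by $\lambda^{O(1)}$. The proof is in Appendix D.

## 7 Conclusion

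For logarithmic head dimension and tolerance $o(\log n)$, the worst-case cost of attention with $N$ diagonal runs is $N\cdot n^{\pm o(1)}$ under SETH. The positions of the runs and the magnitudes of the logits do not affect this cost. It remains open whether the subpolynomial overhead can be made small enough for practical use.

# Appendix

**Roadmap.** Appendix A gives examples and limitations. Appendix B proves the inference results, Appendix C the training result, and Appendix D the lower bounds.

## A Further Discussion

**Runs versus strips.** Raise the last row of a Toeplitz logit matrix by a large constant. This adds at most one to the rank and at most $n$ runs. Every column after the first now differs from the shift of its predecessor, so an accurate $k$-conv approximation needs $k\ge n-1$.

For an example that is also far from sparse, let $I\subseteq[n/2,n)$ and $J\subseteq[0,n/2)$ each consist of $n^{1/4}$ separated intervals of length $n^{1/2}$. Let $t\ge\log^2n$ be a sum of $O(\log n)$ sinusoids. Take $H_{i,j}=\mathbf 1_I(i)\mathbf 1_J(j)\,t(i-j)$, plus any rank-$O(\log n)$ term bounded by 1. There are $n^{3/2}$ large entries, and $kn=\Omega(n^{7/4})$. But each of the $n^{1/2}$ blocks meets fewer than $2n^{1/2}$ diagonals, so $N_2\le5n$.

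**Rotary embeddings.** Let $q_i=R^i\bar q_i$ and $k_j=R^j\bar k_j$, where $R$ is orthogonal and all norms are at most $r$. Suppose that the sequence splits into $k$ segments, on each of which the $\bar q_i$ and the $\bar k_j$ have diameter at most $\delta$. Since $h_i(s)=\langle R^s\bar q_i,\bar k_{i-s}\rangle$, we get $N_{2r\delta}\le2kn$. So $r\delta=o(\log n)$ suffices, although the logits may be as large as $r^2$.

**Limitation.** The results are asymptotic, and we report no experiments. The online bound concerns total time, not the delay of each token. We do not claim that every trained head has few runs.

## B Technical Details About conv Approximation

Appendix B.1 collects elementary facts, and Appendix B.2 proves the structure theorem. Appendix B.3 develops the stable convolution, and Appendix B.4 proves the main theorem. Throughout, $N=N_\Delta$.

### B.1 Basic Facts and Parameters

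*Proof of Claim 3.5.* (a) Along a diagonal, a $k$-conv matrix changes at most $k$ times. Making each exceptional entry its own run adds at most two runs.

(b) Cut each diagonal greedily into maximal runs. For each run other than the last, the steps within it and the step leaving it have absolute values summing to more than $\Delta$. They contribute at least 1 to the stated sum. These sets of steps are disjoint. ∎

**Normalization.** Append the coordinate $d4^w$ to every query and the coordinate 1 to every key. This makes the logits nonnegative and changes neither $Y$ nor $N$. Next, $\beta^\ell\le n(1+n^{-1/\ell})^\ell\le2n$. Padding with zero tokens to length $\beta^\ell$ adds at most one run per diagonal, so $N$ at most triples. Assumption 4.1 is preserved. We define $p,\rho,\tau,\Lambda$ after these changes.

Write $P_r(z)=\sum_{t=0}^rz^t/t!$.

**Claim B.1.** *We have:*

1. *$\beta$, $\rho$ and $(\log n)^{O(\ell^2)}$ are $n^{o(1)}$, and $\Lambda=o(\log n)$;*
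2. *$(\tau/\Delta)^p\ge n\ge\rho$;*
3. *$|e^{-z}P_p(z)-1|\le n^{-c-1}$ whenever $|z|\le\Lambda$.*

*Proof.* Since $\lambda\le n$, we have $n^{2c+4}\le\lambda^p\le n^{2c+6}$. Also $d/p\le\lambda^{o(1)}$, so
$$\rho\le(e(1+2d/p))^p=\lambda^{o(p)}=n^{o(1)}.$$
The rest of Part 1 follows from $\ell\to\infty$, $\ell\le1+\log\log n$ and $\Lambda\le14\ell^2\lambda^{-3/4}\log n$. Part 2 follows from $(\tau/\Delta)^p\ge\lambda^{p/4}$.

Finally, $e\Lambda/p\le14e\ell^2\lambda^{-3/4}\log\lambda\le\lambda^{-1/2}$. The Lagrange remainder gives
$$|e^{-z}P_p(z)-1|\le e^\Lambda\frac{\Lambda^{p+1}}{(p+1)!}\le e^\Lambda\lambda^{-p/2}\le n^{-c-1}.\qquad∎$$

### B.2 Constructing the Nested conv Basis

We first analyze Steps 1 and 2 of Algorithm 2.

**Lemma B.2** (Tracking the logits). *We have $|\tilde h_i(s)-h_i(s)|\le(\ell+1)\tau$ for all $i,s$. The current row $\tilde h_i$ can be kept in one array, using at most $2\beta\ell N$ entry updates and $Nn^{o(1)}$ time in total.*

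*Proof.* **Correctness.** The error in row $i$ is at most $\tau$ plus the error in row $\pi(i)$. The chain $i,\pi(i),\pi(\pi(i)),\dots$ reaches $-1$ within $\ell+1$ steps.

**Number of updates.** Let $b_i$ count the breaks in rows $(\pi(i),i]$. By Fact 3.4, $|U_i|\le b_i$. Row 0 is counted only by $b_0$. If a row $x>0$ lies in $(\pi(i),i]$ and the lowest nonzero digit of $i$ is in position $l$, then $i$ is a multiple of $\beta^l$ in the level-$(l+1)$ interval containing $x$. So each row is counted at most $\beta\ell$ times, and $\sum_ib_i\le\beta\ell N$.

Keep the overwrites of the current chain on a stack. The row $\pi(i)$ lies in the chain of $i-1$. To pass from $i-1$ to $i$, undo the overwrites made after $\pi(i)$ in that chain, and then overwrite $U_i$. Each overwrite is made once and undone at most once.

**Running time.** It remains to find $U_i\subseteq[0,i]$. The offset $u=i-\pi(i)$ takes at most $\beta\ell$ values. With $j=i-s$,
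$$h_i(s)-h_{i-u}(s)=\big\langle(q_i,-q_{i-u}),\,(k_j,k_{j-u})\big\rangle .$$
For each possible $u$, store the prefix sums over $j$ of the at most $\rho$ monomials of degree $p$ in $(k_j,k_{j-u})$. This costs $n^{o(1)}$ time per token. We can then evaluate $\sum_{s\in J}(h_i(s)-h_{i-u}(s))^p$ exactly, for any range $J\subseteq[0,i]$, in time $n^{o(1)}$.

Bisect $[0,i]$ recursively, discarding each range whose sum is at most $\tau^p$. Since $p$ is even, the surviving singletons are exactly $U_i$. Since $n\Delta^p\le\tau^p$, every surviving range contains a lag whose difference exceeds $\Delta$ in magnitude. There are at most $b_i$ such lags, so we examine $O((1+b_i)\log n)$ ranges. ∎

The next lemma is the consequence of low rank that makes breaks cluster.

**Lemma B.3.** *Let $Z$ have rank at most $2d$, and let each of its rows have at most $b$ entries of magnitude above $\Delta$. Then at most $\rho b$ columns contain an entry of magnitude above $\tau$.*

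*Proof.* The entrywise power $Z^{\circ p}$ has some rank $r\le\rho$. Choose $r$ of its rows that span the largest $r$-dimensional volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Outside at most $rb$ columns, the chosen rows are bounded by $\Delta^p$. There, every entry of $Z^{\circ p}$ is at most $r\Delta^p\le\tau^p$, by Claim B.1. ∎

**Lemma B.4** (Breaks cluster). *Suppose that Step 4 of Algorithm 2 adds a cell $I\times\Sigma$ of weight $L$ at row $i$, and that $\Sigma\ne[0,L)$. Let $s\in\Sigma$ be a lag that passes the test. Then the region*
$$(i-2\beta L,\,i]\times(s-L,\,s+L)\tag{1}$$
*contains at least $L/(8\rho)$ breaks.*

*Proof.* The windows of $I$ and $I^+$ have sizes $L$ and $\beta L$, and both lie in $(i-2\beta L,i]$. Assume $m_I(s)>m_{I^+}(s)$; the other case is symmetric.

At least $L/2$ rows $x\in\mathrm{win}(I)$ have $\tilde h_x(s)\ge m_I(s)$. At least $\beta L/2$ rows $y\in\mathrm{win}(I^+)$ have $\tilde h_y(s)\le m_{I^+}(s)$. By Lemma B.2, every such pair satisfies
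$$h_x(s)-h_y(s)>(2\ell+3)\tau-2(\ell+1)\tau=\tau .$$
The difference $x-y$ takes at most $2\beta L$ values. Hence some value $u$ occurs for at least $L/8$ pairs. Let $X$ be the set of rows $x$ in those pairs.

For $x,x'\in X$, the lag $s+x-x'$ lies in $(s-L,s+L)$, and it is positive because $s\ge L$. Define
$$\begin{aligned}Z_{x,x'}&=h_x(s+x-x')-h_{x-u}(s+x-x')\\&=\langle q_x,k_{x'-s}\rangle-\langle q_{x-u},k_{x'-s-u}\rangle .\end{aligned}$$
The second expression shows that $Z$ has rank at most $2d$. Its diagonal entries all exceed $\tau$.

Let $b$ be the number of breaks in (1). The entries in a row of $Z$ have distinct lags. By Fact 3.4, each entry of magnitude above $\Delta$ requires a break of its lag in (1). So each row has at most $b$ such entries, and Lemma B.3 gives $L/8\le|X|\le\rho b$. ∎

*Proof of Theorem 4.4.* **Correctness.** Let $I_0\subset I_1\subset\cdots$ be the intervals containing $i$, and let the smallest basis cell containing $(i,s)$ have level $l$. The smaller cells containing $(i,s)$ were not added, so $|m_{I_t}(s)-m_{I_{t+1}}(s)|\le(2\ell+3)\tau$ for $t<l$. Since $m_{I_0}=\tilde h_i$, Lemma B.2 gives
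$$|G_i(s)-h_i(s)|\le\ell(2\ell+3)\tau+(\ell+1)\tau\le\Lambda .$$

**Weight.** At each level, the cells whose lag interval contains 0 weigh $n$ in total. Charge every other basis cell to the breaks in its region (1). At a given level, a break is charged by at most $2\beta$ row intervals and 3 lag intervals. By Lemma B.4, the total weight is at most
$$(\ell+1)n+\ell\cdot8\rho\cdot6\beta N\le50\rho\beta\ell N .$$

**Running time.** Record all updates made in Lemma B.2. At the first row $i$ of an interval $I$ of length $L<n$, read the updates made in rows $(i-2\beta L,i]$ and group them by lag. For a lag with no update, both medians equal $\tilde h_i(s)$, so it fails the test. For any other lag, the updates describe $\tilde h_\cdot(s)$ as a step function, and sorting its steps gives both medians. Each update is read at most $2\beta$ times per level. Writing the kernels takes time $n^{o(1)}$ times the weight. ∎

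### B.3 Convolution with Holes at Any Temperature

In this section, $z_j\in[-1,1]$ is a dyadic number that arrives at time $j$, with $z_j=0$ for $j<0$. All given numbers have $n^{o(1)}$ bits.

**Fact B.5** (Online convolution, cf. [FS74]). *Let $I\times\Sigma$ be a cell of weight $L$, and let a dyadic function $f$ on $\Sigma$ be given at its first row. The sums $\sum_{s\in\Sigma}f(s)z_{i-s}$ for $i\in I$ can be computed exactly, each by time $i$, in total time $Ln^{o(1)}$.*

*Proof.* If $\min\Sigma\ge L$, all required $z_j$ are known at the start, and one integer convolution suffices. Otherwise split $\Sigma=[0,L)$ into lag 0 and the ranges $[2^r,2^{r+1})$. For the $r$-th range, one convolution of length $O(2^r)$ on known inputs serves the next $2^r$ rows. ∎

**Definition B.6** (Job). A *job* consists of:

- a cell $I\times\Sigma$, with functions $g:\Sigma\to\mathbb R$ and $\gamma:\Sigma\to[-1,1]$ given at its first row;
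- smaller cells inside it, called *holes*, each announced at its own first row.

Its *size* is the total weight of the cell and its holes. A lag $s\in\Sigma$ is *alive* in row $i\in I$ if no hole contains $(i,s)$. Put
$$y_i=\sum_{s\text{ alive}}e^{g(s)}\gamma(s)z_{i-s},\qquad\mu_i=\max_{s\text{ alive}}g(s),$$
with $\mu_i=-\infty$ if no lag is alive.

The error must be small compared with $e^{\mu_i}$, even if the holes cover far larger values of $g$.

**Lemma B.7.** *Let $\eta=2^{-n^{o(1)}}$. For a job of size $\sigma$, total time $\sigma n^{o(1)}$ suffices to output, at each time $i\in I$, a list of pairs $(\theta,r)$ such that every $\theta\le\mu_i$, every $r$ is dyadic with $|r|\le2n$, and*
$$\Big|y_i-\sum re^\theta\Big|\le\eta\,|\Sigma|\,e^{\mu_i}.$$

*Proof.* We recurse on the level $l$ of the job. Ignore any hole contained in another one, which is announced no later. The remaining holes are disjoint.

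**Profiles.** For an interval $I'\subset I$ of level $t<l$, let $a(I')\in\{1,2,4,\dots\}$ be the least power of two that is at least the number of holes with row interval $I'$. Then
$$\sum_{I'}a(I')\,|I'|\le(l+2)\sigma.\tag{2}$$
The *profile* of row $i$ is the vector $a=(a_0,\dots,a_{l-1})$ of these numbers for the intervals containing $i$. There are at most $\Gamma=(2+\log_2n)^\ell$ possible profiles.

For each possible profile $a$, give a level-$t$ lag interval the price $1/a_t$, for $t<l$. Let $\theta_a$ be the least element of $g(\Sigma)\cup\{-\infty\}$ such that $\{s:g(s)>\theta_a\}$ can be covered at total price at most $l$. Let $\mathcal K_a$ be such a cover, by disjoint intervals. A cheapest cover is found by one bottom-up pass over the tree of intervals, and $\theta_a$ is found by binary search. Both depend only on $g$ and $a$.

Suppose that row $i$ has profile $a$. The holes meeting this row cover every lag with $g(s)>\mu_i$, and they cost at most 1 per level. Hence $\theta_a\le\mu_i$.

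**Algorithm.** We run the following for all possible profiles $a$ simultaneously.

1. For lags outside $\mathcal K_a$, round $e^{g(s)-\theta_a}\gamma(s)\in[-1,1]$ to a dyadic number $f(s)$, with error at most $\eta$. Set $f=0$ on $\mathcal K_a$. Apply Fact B.5 to the cell and to each hole, and subtract exactly. This gives $r=\sum_{s\text{ alive}}f(s)z_{i-s}$ in each row. Skip this step if $\mathcal K_a$ covers $\Sigma$.
2. For each $\Sigma'\in\mathcal K_a$, of level $t$, and each level-$t$ interval $I'\subset I$ with $a(I')=a_t$, start a job on $I'\times\Sigma'$ with the holes strictly inside it. Omit this job if its cell lies in a hole. These conditions are known at the first row of $I'$.

At time $i$, we determine the profile $a$ of row $i$. We output its pair $(\theta_a,r)$, together with the lists of its sub-jobs that contain row $i$. When $l=0$, the cover is empty and there are no sub-jobs.

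**Correctness.** Each alive lag outside $\mathcal K_a$ contributes error at most $\eta e^{\theta_a}\le\eta e^{\mu_i}$. For each $\Sigma'\in\mathcal K_a$, either no lag of $\Sigma'$ is alive, or the sub-job containing row $i$ was started. By induction, that sub-job has error at most $\eta|\Sigma'|e^{\mu_i}$. Summing proves the bound.

**Running time.** Fix $a$. The cover $\mathcal K_a$ has at most $la_t$ intervals of level $t$. By (2), the cells of the sub-jobs weigh at most $l(l+2)\sigma$. These cells are disjoint, so their holes weigh at most $\sigma$. Over all profiles, the sub-jobs therefore have total size at most $\Gamma(\ell+1)^2\sigma$.

The recursion has depth at most $\ell$, so all jobs together have size $(\log n)^{O(\ell^2)}\sigma=\sigma n^{o(1)}$. Outside its recursive calls, a job takes time $\Gamma n^{o(1)}=n^{o(1)}$ times its size. ∎

### B.4 Proof of Main Theorem

*Proof of Theorem 4.5.* **Correctness.** Take $G$ from Theorem 4.4. For $0\le s\le i$, put
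$$\tilde A_{i,i-s}=e^{G_i(s)}P_p\big(h_i(s)-G_i(s)\big),$$
and let $\tilde A$ vanish above the diagonal. By Claim B.1, $\tilde A$ approximates $A$ entrywise with relative error $n^{-c-1}$.

Let $v$ be a column of $V$ or the vector $\mathbf 1_n$, extended by zero to negative indices. Then $|(\tilde Av)_i-(Av)_i|\le n^{-c-1}D_{i,i}$. The multinomial theorem gives
$$(\tilde Av)_i=\sum_{|\alpha|\le p}\frac{q_i^\alpha}{\alpha!}\sum_{s=0}^{n-1}e^{G_i(s)}\,P_{p-|\alpha|}(-G_i(s))\,k_{i-s}^\alpha\,v_{i-s},\tag{3}$$
where $\alpha$ ranges over at most $\rho$ multi-indices.

Every kernel value $g(s)$ is a logit or zero. So a power of two $B=2^{n^{o(1)}}$, known in advance, bounds all $|q_i^\alpha|$, $|k_j^\alpha|$ and $|P_{p-|\alpha|}(-g(s))|$. For each $v$, each $\alpha$ and each basis cell with kernel $g$, run a job with
$$\gamma(s)=P_{p-|\alpha|}(-g(s))/B,\qquad z_j=k_j^\alpha v_j/B,$$
whose holes are the smaller basis cells inside it.

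A pair $(i,s)$ is alive only in the smallest basis cell containing it, and there $g(s)=G_i(s)$. Thus the sums $y_i$ of these jobs add up to the inner sum of (3), divided by $B^2$.

The logits are nonnegative, so $e^{h_i(s)}\le D_{i,i}$ holds also for $s>i$. Hence $e^{\mu_i}\le e^\Lambda D_{i,i}$ in every job. The basis cells meeting row $i$ weigh at most $(\ell+1)n$. By Lemma B.7, the error in (3) is at most
$$\rho B^3\eta(\ell+1)n\,e^\Lambda D_{i,i}\le n^{-c-1}D_{i,i}$$
for a suitable $\eta=2^{-n^{o(1)}}$.

Let $\theta^*$ be the largest exponent listed in row $i$, and divide all sums for this row by $e^{\theta^*}\le e^\Lambda D_{i,i}$. There are polynomially many pairs. Evaluating each $e^{\theta-\theta^*}\in(0,1]$ to $n^{o(1)}$ bits therefore adds at most $n^{-c-1}D_{i,i}$ to the unscaled error.

Up to a common scale, we now know $(AV)_i$ and $D_{i,i}$ with error $3n^{-c-1}D_{i,i}$. Multiply the numerator by a dyadic reciprocal of the denominator, of relative error $n^{-c-1}$. Since $\|V\|_\infty\le1$, the result has error $O(n^{-c-1})\le n^{-c}$.

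**Running time.** A basis cell is a hole of at most $\ell$ other basis cells. So all jobs together have size at most $(d+1)\rho(\ell+1)$ times the weight of the basis, which is $Nn^{o(1)}$. Theorem 4.4 and Lemma B.7 give the time bound. Every step is deterministic and online. ∎

## C conv Approximation in Gradient

*Proof of Theorem 5.1.* Let $S=D^{-1}A$, and run the construction of Appendix B.4 with a larger constant $c'$ in place of $c$.

The basis, the covers, the rounded kernels, the listed exponents and the reciprocals depend only on $Q$ and $K$. All operations on $v$ are exact and linear. So the algorithm computes $\hat Sv$ for a fixed matrix $\hat S$. Taking $v$ to be a standard basis vector shows that $\|\hat S-S\|_\infty\le n^{-c'}$.

By construction, $\hat S$ is a sum of terms $D_1TD_2$. Here $T$ is a convolution on one cell, and $D_1,D_2$ are diagonal. The matrix $D_1$ is zero in the rows that do not use this term. The cells have total weight $Nn^{o(1)}$, and all entries are rationals with a common denominator and $n^{o(1)}$ bits. The transpose of a convolution is again a convolution, so both $\hat S$ and $\hat S^\top$ can be applied exactly in time $Nn^{o(1)}$.

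Put $r_i=\langle E_i,Y_i\rangle$ and
$$\Pi=S\circ(EV^\top-r\mathbf 1_n^\top)=\sum_{a=0}^{d-1}\mathrm{diag}(E_{*,a})\,S\,\mathrm{diag}(V_{*,a})-\mathrm{diag}(r)\,S .$$
Differentiating the softmax gives
$$\nabla_Q=\Pi K,\qquad\nabla_K=\Pi^\top Q,\qquad\nabla_V=S^\top E .$$
These require $O(d^2)$ products with $S$ or $S^\top$. Replacing $S$ by $\hat S$, also in $Y=SV$, changes each entry by at most $n^{O(1)-c'}$. This is at most $n^{-c}$ for large enough $c'$. ∎

## D Proof of the Lower Bounds

The reductions use standard ideas: splitting an Orthogonal Vectors instance, and recovering counts from kernel sums by interpolation. Compare [ACSS20, AS23, GHS+25].

*Proof of Theorem 6.2.* We may assume $\delta<\kappa$. Take $c_0$ from Hypothesis 6.1 for $\delta/2$, and let $\mathcal X,\mathcal Y\subseteq\{0,1\}^{c_0\log n}$ have $n/2$ vectors each. In both parts, keys built from $\mathcal Y$ lie in the first half of the sequence and have value 1. Queries built from $\mathcal X$ fill the second half. All other queries, keys and values are zero.

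**Part (a).** Split $\mathcal Y$ into $O(n^{1-\kappa})$ groups of size at most $n^\kappa$, and let $R=\lceil\log(10n)\rceil$. For one group, use the queries $(x,1)$ and the keys $(-2Ry,R)$. Their logit is $R$ for an orthogonal pair, and at most $-R$ otherwise. At most $n^{1+\kappa}/2$ logits are nonzero, so $N_0\le2n^{1+\kappa}$.

If $x$ has an orthogonal vector in the group, its output is at least $10/11$. Otherwise its numerator is at most $1/10$, and its own zero key contributes 1 to the denominator. Error $1/3$ separates the two cases. Processing all groups takes time $O(n^{2-\delta})$, a contradiction.

**Part (b).** Split the coordinates into $b=\lceil\log n/\log\lambda\rceil\le3\log n$ blocks, each of length at most $c_0\log\lambda+1$. Encode each block of $x$ by the indicator vector of its bit pattern. Encode each block of $y$ by the indicator vector of all patterns orthogonal to it. The encodings have dimension at most $\lambda^{c_0+3}\log n$. Their inner product $\zeta(x,y)\in\{0,\dots,b\}$ equals $b$ exactly when $x$ and $y$ are orthogonal. It therefore suffices to find the coefficient of $z^b$ in
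$$F_x(z)=\sum_{y\in\mathcal Y}z^{\zeta(x,y)}.$$

Let $\xi=\Delta/b^2$. For each $z=1+t\xi$ with $0\le t\le b$, scale the queries by $\log z$. All logits then lie in $[0,\Delta]$, so $N_\Delta=n$. The $r$-th query, for $1\le r\le n/2$, has output $F_x(z)/(F_x(z)+r)$. Since $F_x(z)\le ne^\Delta\le n^{3/2}$, error $n^{-C}$ determines $F_x(z)$ within $O(n^{3-C})$. This remains true when $\log z$ is rounded down to $O(\log n)$ bits.

The desired coefficient is
$$\frac1{b!\,\xi^b}\sum_{t=0}^b(-1)^{b-t}\binom bt F_x(1+t\xi).$$
This formula amplifies errors by at most
$$\frac{2^b}{b!\,\xi^b}\le\Big(\frac{2eb}{\Delta}\Big)^b\le(6e\lambda)^b\le\lambda^{6b}\le n^{12},$$
where the steps use $b!\ge(b/e)^b$, $b\le3\log n$, $\lambda\ge2$ and $\lambda^b\le n^2$, in that order. For $C\ge\max\{16,c_0+3\}$, rounding recovers the integer coefficient. The total time is $O(n^{2-\delta}\log n)+n^{1+o(1)}$, a contradiction. ∎
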